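# Optimal Machine Teaching in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic teaching model of Ferri, Hernández-Orallo and Telle, the best achievable teaching dimension is determined by a matching between concepts and consistent witnesses. Their algorithm for this dimension has the dimension itself in the exponent. Later work gives polynomial time, and with the fastest flow algorithms the cost for $m$ concepts is $m^{2+o(1)}$ beyond reading the input. We break this quadratic bound. For any class of $m$ concepts with total description size $N$, a randomised algorithm computes the exact dimension in time $\tilde O(N)+O(m^{1.98})$. There is no restriction on the domain or on the dimension, and witnesses may be sets or multisets. The algorithm also returns one teacher that, for every $k$ at once, teaches as many concepts as possible with at most $k$ examples. Finally, a reduction from clique detection shows that combinatorial algorithms cannot break the quadratic bound, unless the combinatorial clique conjecture fails.

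## 1. Introduction

How much computation does it take to find the shortest lessons for a class of concepts? Let $C$ be a class of $m\ge2$ distinct subsets of a finite domain $X$. A *witness* is a set or multiset of elements of $X$, and it is *consistent* with $c\in C$ if all its elements lie in $c$. A *teacher* is an injective map $T$ that gives each concept a consistent witness. The least possible value of $\max_c|T(c)|$ is called $LBTD^+(C)$ for sets and $LBTD^{++}(C)$ for multisets.

Ferri, Hernández-Orallo and Telle [11] identify these numbers with $JDTD^+(C)$ and $JDTD^{++}(C)$, the teaching dimensions of a learner that maximises the posterior under the best joint distribution. Their Theorem 10 computes $k=LBTD^+(C)$ in time $O(\log k\,(m+|X|^k)^{5/2})$, and they ask whether polynomial time is possible in general.

Simon and Telle [17] obtained polynomial time for the corresponding problem with labelled examples. For positive examples, too, a concept with $m$ consistent witnesses can always be served last, so it suffices to keep $m$ witnesses per concept. An almost-linear flow algorithm [8] then takes time $\tilde O(N)+m^{2+o(1)}$, where $N=m+\sum_{c\in C}|c|$ is the input size. We regard this as the state of the art, and claim no novelty for polynomial time itself.

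The quadratic term is the size of the graph being matched. Even after this truncation, the graph can have $\Omega(m^2)$ edges when $N\le m^{1.01}$. To be faster, an algorithm has to find an exact matching while inspecting only a vanishing fraction of the edges.

Our contributions are the following.

- We compute $LBTD^+=JDTD^+$ and $LBTD^{++}=JDTD^{++}$ exactly in randomised time $\tilde O(N)+O(m^{1.98})$, for every concept class (Theorem 9 and Figure 1).
- In the same time we find a teacher that is optimal for all size thresholds simultaneously. It minimises both the largest and the average witness size.
- We obtain the same improvement for the saturating matching number of Simon and Telle (Corollary 10).
- We show that the exponent 2 is optimal for combinatorial algorithms, assuming the combinatorial clique conjecture (Proposition 11).

$$\boxed{\begin{array}{ll}
O(\log k\,(m+|X|^k)^{5/2}) & \text{Theorem 10 of [11]}\\
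\tilde O(N)+m^{2+o(1)} & \text{truncation and fast flows, cf. [17, 8]}\\
\tilde O(N)+O(m^{1.98}) & \text{this paper}
\end{array}}$$

Figure 1: Running times for computing $k=LBTD^+(C)$.

## 2. Matchings and Running Times in Machine Teaching

Following [11], let $G^k(C)$ be the bipartite graph joining each concept to its consistent witnesses of size at most $k$. We seek the least $k$ for which it has a matching saturating $C$. This value is at most $\kappa=\lceil\log_2m\rceil$. Indeed, concepts with at most $\kappa$ elements can be their own witnesses. Every other concept has at least $2^\kappa\ge m$ subsets of size at most $\kappa$, and can pick an unused one. Simon [16] proves the same bound for greedy matchings with labelled examples, and Simon and Telle [18] compare several related matching parameters.

Matching with restricted access to the edges has been studied in the streaming model [2, 7] and in query models [5]. In our setting the total running time matters, and the witness side of the graph can itself be too large to write down. Section 3 reduces that side to $\tilde O(m)$ vertices and shows how to list large batches of consistent pairs. Sections 4 and 5 find a maximum matching from sufficiently few batches.

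Several ingredients have earlier sources. Solving a linear program on a small working set of constraints goes back to Clarkson [10]. Path following with reweighted barriers is central to [13, 6]. Lemma 1 adapts the triangle listing method of Björklund, Pagh, Vassilevska Williams and Zwick [4]. Lemma 5 uses the resistance embedding of Spielman and Srivastava [19] with its local part filtered out, a correction similar in spirit to [14].

Besides standard tail bounds and the Johnson–Lindenstrauss lemma, we use the following results.

- An $r\times r^{0.3}$ matrix and an $r^{0.3}\times r$ matrix can be multiplied with $r^{2+o(1)}$ operations [12].
- Minimum-cost flow with $e$ arcs and polynomially bounded integer data takes time $e^{1+o(1)}$ [8]. Optimal dual potentials follow within this time from shortest paths in the residual graph [3].
- Maximum bipartite matching with $e$ edges and $v$ vertices takes time $\tilde O(e+v^{3/2})$ [6].
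- Suppose a sum of independent positive semidefinite $n\times n$ matrices has expectation $M\succ0$, and each term is $\preceq\varepsilon M$. Then the sum lies between $M/2$ and $2M$, except with probability $2ne^{-\Omega(1/\varepsilon)}$ [20].

We work on a word RAM, with concepts given as lists, and $\tilde O$ hides polylogarithmic factors. Randomised statements hold *with high probability*, meaning with failure probability below any prescribed inverse polynomial in $m$. Each call of a subroutine uses fresh randomness. We assume that $m$ is large, since truncation handles bounded $m$.

## 3. Listing Consistent Witnesses

Fix $2\le k\le\kappa$. In this section the witnesses are either all sets of size at most $k$ or all sets of size exactly $k$. The second option will take care of multisets. Let $W_c$ be the set of witnesses contained in $c$, and call $c$ *small* if $|W_c|<2m$. A small concept has $O(\sqrt m)$ elements, since either $|c|\le k+1$ or $\binom{|c|}2\le\binom{|c|}k<2m$.

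We will turn consistent pairs into triangles, so we start with these.

**Lemma 1.** *The $t$ triangles of a graph with at most $r$ vertices can be listed in time $r^{o(1)}(r^{2.7}+rt^{2/3})$.*

*Proof.* Squaring the adjacency matrix, in time $r^{2.7+o(1)}$, gives the number of triangles on each edge and hence $t$. Put $t_0=\max(t,r^{2.55})$. We work in phases. Suppose $s$ vertices remain. If $s^3\le t_0$, exhaustive search finishes in time $O(t_0)=O(rt_0^{2/3})$.

Otherwise put $\Lambda=t_0^{2/3}/s$, so that $s^{0.7}\le\Lambda<s$. Call an edge *light* if it currently lies in at most $\Lambda$ triangles. Assign the vertices independently at random to $\lceil2\Lambda\rceil$ parts. Each part has size $\tilde O(s^{0.3})$.

For each part, two rectangular products give, for every vertex pair, the number of common neighbours in that part and the sum of their indices. When the number is one, we learn the neighbour. This finds any given triangle on a light edge with probability at least $1/2$. So $O(\log r)$ repetitions find all of them, in time $\Lambda s^2r^{o(1)}=st_0^{2/3}r^{o(1)}$.

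Delete the light edges. At most $3t_0/\Lambda=3st_0^{1/3}$ edges remain. List the triangles at vertices of degree at most $12t_0^{1/3}$ directly, in time $O(st_0^{2/3})$, and delete these vertices. At most $s/2$ vertices survive, so there are $O(\log r)$ phases. $\square$

**Proposition 2.** *Let $C'\subseteq C$ consist of small concepts. Let $U$ be a given set of $\tilde O(m)$ witnesses with $|W_c\setminus U|\le m^{0.1}$ for all $c\in C'$. Suppose $C'$ is partitioned into $\tilde O(m^{0.135})$ groups, each with a test on witnesses that takes time $\tilde O(1)$. Call $(c,w)$ wanted if $w\in W_c$ and $w$ passes the test of the group of $c$.*

*If there are $\tilde O(m^{1.865})$ wanted pairs, they can be listed in time $m^{1.91+o(1)}$.*

*Proof.* Put $r=\lceil m^{0.3}\rceil$. Colour the elements occurring in $C'$ red or blue, independently and uniformly. Treat separately each of the $O(k^2)$ pairs $(j_1,j_2)$ whose sum is an allowed witness size. Let $R_c$ consist of the red $j_1$-subsets of $c$, and $R'_c$ of its blue $j_2$-subsets. Taking unions embeds $R_c\times R'_c$ in $W_c$.

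If $|R_c||R'_c|\le m^{0.91}$, test the whole product. If the product is larger but one factor has fewer than $r$ members, skip it. Call the other products *large*.

*Few repetitions suffice.* Fix $w\in W_c$, and put $j=|w|$ and $i=|c\setminus w|$. If $j\le1$ or $i\le1$, the product containing $w$ has at most $|c|+1$ members and is tested. Otherwise let $j_1,j_2$ count the red and blue elements of $w$, and let $i_1,i_2$ count those of $c\setminus w$. With probability $\Omega(1/k)$ we have $j_1=\lfloor j/2\rfloor$ and $i_2\le i_1\le2i_2$. In that case also $j_1\le j_2\le2j_1$.

The function $g(j,i)=\binom{i+j}j=\prod_{l=1}^i(1+j/l)$ is symmetric and nondecreasing in each argument, and $g(2j,i)\le g(j,i)^2$. Hence
$$|R'_c|\le g(2j_1,i_1)\le|R_c|^2,\qquad |R_c|\le g(j_2,2i_2)\le|R'_c|^2 .$$
If the product exceeds $m^{0.91}$, both factors therefore exceed $m^{0.91/3}>r$. So $(c,w)$ is not skipped, and $O(k\log m)$ colourings cover all pairs.

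*Clustering the large products.* We treat those with $|R_c|\le|R'_c|$, the others being symmetric. Then
$$r\le|R_c|\le\sqrt{2m},\qquad m^{0.455}\le|R'_c|\le2m^{0.7}.$$
Form a bipartite graph $J$ joining a red $j_1$-set to a blue $j_2$-set when their union is in $U$. It has at most $|U|$ edges. Every member of $R_c$ has degree at least $|R'_c|-m^{0.1}\ge m^{0.455}/2$ in $J$. Choose a member $u$ of $R_c$ of minimum degree as the *pivot* of $c$. There are only $\tilde O(m^{0.545})$ different pivots.

Let $R'(u)$ be the neighbourhood of $u$, and let $R(u)$ consist of all red sets whose degree is at least that of $u$. Then
$$R_c\subseteq R(u),\qquad |R'_c\setminus R'(u)|\le m^{0.1},\qquad |R(u)||R'(u)|\le|U|.$$
Test the $O(m^{0.6})$ members of $R_c\times(R'_c\setminus R'(u))$ directly. The rest of the product lies in $R(u)\times R'(u)$.

*Listing the rest.* Partition the concepts by group and pivot into $\tilde O(m^{0.68})$ cells. Cut the cells into a total of $O(m^{0.7})$ pieces of size at most $r$. Cut $R(u)$ and $R'(u)$ likewise. Both have at least $r$ members, so they give at most $4|U|/r^2=\tilde O(m^{0.4})$ pairs of pieces. Altogether we obtain $\tilde O(m^{1.1})$ triples of pieces.

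For each triple build a tripartite graph. Join a concept to the red and blue sets it contains. Join a red set to a blue set if their union passes the test of the group. The triangles of these graphs correspond bijectively to the remaining wanted pairs of the products under consideration. Building the graphs takes time $\tilde O(m^{1.7})$. By Lemma 1 and Hölder's inequality, listing their triangles takes time
$$m^{o(1)}\left(m^{1.1}r^{2.7}+r\,(m^{1.1})^{1/3}(m^{1.865})^{2/3}\right)=m^{1.91+o(1)}.\qquad\square$$

Proposition 2 needs a set $U$ that contains almost all relevant witnesses. In general there is no such set for the whole class. The next result builds one for part of the class, and replaces the witnesses of the other concepts by short lists.

**Proposition 3.** *Let $C'\subseteq C$ consist of small concepts. In time $m^{1.91+o(1)}$ we can find a set $U$ of $O(m\log m)$ witnesses, a subclass $C^*\subseteq C'$, and a list of $O(\log m)$ members of $W_c\cap U$ for each $c\in C^*$, such that:*

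*(a) $W_c\subseteq U$ for all $c\in C'\setminus C^*$;*

*(b) restricting each $c\in C^*$ to its list does not change the size of a maximum matching between $C'$ and the witnesses.*

*Proof.* Run $\kappa+2$ rounds. In each round, every concept takes consistent witnesses that nobody has taken before, until it has two new ones or none is left. Let $C_i$ be the set of concepts that obtain two in round $i$. A concept outside $C_i$ has no untaken witness after that round, so $C_{i+1}\subseteq C_i$. Let $U$ be the set of all taken witnesses, let $C^*=C_{\kappa+2}$, and let the list of a concept consist of the witnesses it took. This gives (a).

Write $\Gamma$ for neighbourhoods in the restricted graph. Let $Y\subseteq C'$ be an inclusion-minimal maximiser of $|Y|-|\Gamma(Y)|$, and put $Y_i=Y\cap C_i$. The witnesses taken by $Y_{i+1}$ in round $i+1$ have no neighbour in $Y\setminus Y_i$. If $Y_i\neq\emptyset$, the choice of $Y$ therefore gives
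$$2|Y_{i+1}|\le|\Gamma(Y)|-|\Gamma(Y\setminus Y_i)|<|Y_i|.$$
Thus $Y\cap C^*=\emptyset$, and $Y$ has the same neighbourhood in the unrestricted graph. The deficiency form of Hall's theorem gives (b).

To implement a round, first let each concept in turn draw $\lceil m^{0.91}\rceil$ uniform members of $W_c$, taking up to two untaken ones. A concept with more than $m^{0.1}$ untaken witnesses succeeds with probability $\Omega(m^{-0.9})$ per draw, so it obtains two with high probability.

Apply Proposition 2 to the concepts that did not obtain two. Use the currently taken witnesses as $U$, a single group, and the test $w\notin U$. This lists their at most $m^{1.1}$ remaining options, and we finish the round greedily. $\square$

## 4. A Small Working Set of Edges

In this section and the next, $(A,B,E)$ is a bipartite graph on the vertex set $V=A\cup B$, with $n=|V|$ and with adjacency testable in time $\tilde O(1)$. We write edges as $e=cw$, with $c\in A$ and $w\in B$. Fix an integer $b$ with $n^{1/10}\le b\le n^{1/7}$, and put
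$$\Delta=n/b,\qquad p=\lceil10\log_2n\rceil .$$
Note that $nb^6\le n\Delta$.

**Definition 1.** *A block query consists of $\tilde O(b)$ pairs $(A_i,B_i)$, where the sets $A_i\subseteq A$ are disjoint and $B_i\subseteq B$. It must satisfy the promise that $\bigcup_iA_i\times B_i$ contains $\tilde O(n\Delta)$ edges. Its answer is the list of these edges.*

For $y\in[0,1]^V$, the *slack* of $e=cw$ is $s_e(y)=y_w-y_c$. For $K\subseteq E$ define
$$\mathcal P(K)=\{y\in[0,1]^V: s_e(y)\ge0\text{ for all }e\in K\},\qquad \mathrm{val}(y)=\sum_{c\in A}(1-y_c)+\sum_{w\in B}y_w.$$
By König's theorem, the minimum of val on $\mathcal P(K)$ is the size of a maximum matching in $K$.

Call $y$ *interior* if all its slacks are at least $n^{-3}/2$, and fix such a point. We will find a small set $K$ whose constraints control the slacks of all edges near $y$.

A *scale* is a power of two $\tau\in[n^{-4},1]$. A pair $cw$ *has scale* $\tau$ if $\lfloor y_w/\tau\rfloor-\lfloor y_c/\tau\rfloor\in\{2,3\}$. Its slack then lies strictly between $\tau$ and $4\tau$. Every edge has a scale, namely the largest $\tau$ for which this difference is at least 2.

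**Definition 2.** *For a scale $\tau$, a vertex $v$, an edge $e=cw$ and a point $y'\in[0,1]^V$, let*
$$f_{e,\tau}=\Big(1+\frac{s_e(y)}{p\tau}\Big)^{-p},\qquad Z_{v,\tau}=\Delta+\sum_{e\ni v}f_{e,\tau},\qquad a_{e,\tau}=\frac{f_{e,\tau}}{Z_{c,\tau}}+\frac{f_{e,\tau}}{Z_{w,\tau}},$$
$$\rho_{e,\tau}(y')=\frac{s_e(y')-s_e(y)}{p\tau+s_e(y)},\qquad Q(y')=\sum_{e,\tau}a_{e,\tau}\min\big(1,\rho_{e,\tau}(y')^2\big).$$

Sums over $e,\tau$ range over all edges and all scales. We have $f_{e,\tau}\ge\exp(-4)$ if $s_e(y)\le4\tau$, and $f_{e,\tau}\le n^{-10}$ if $s_e(y)\ge p\tau$. Also $a_{e,\tau}\le2/\Delta$, and the total weight $\nu=\sum_{e,\tau}a_{e,\tau}$ is $O(n\log n)$.

We estimate these quantities by sampling. A *sample* contains each edge independently with probability $q=b^4/n$. It is obtained by testing $O(nb^4)$ random pairs. Note that $q\Delta=b^3$.

**Lemma 4.** *In time $\tilde O(nb^4)$ we can compute estimates $\hat Z_{v,\tau}\ge\Delta$ with relative error $\tilde O(b^{-3/2})$, and weights $\tilde a_{e,\tau}\ge0$ supported on a sample $S$, with the following property. Fix any function $\psi$ whose absolute value and Lipschitz constant are $\tilde O(1)$. With high probability, simultaneously for all $y'\in[0,1]^V$,*
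$$\Big|\sum_{e,\tau}(\tilde a_{e,\tau}-a_{e,\tau})\,\psi(\rho_{e,\tau}(y'))\Big|=\tilde O(\Delta/\sqrt b)=o(\Delta).$$

*Proof.* Estimate the sum in $Z_{v,\tau}$ from a first sample. By Bernstein's inequality the relative error of $\hat Z_{v,\tau}$ is $\tilde O((q\Delta)^{-1/2})$. Define $\hat a$ like $a$, with $\hat Z$ in place of $Z$. Then $\sum|\hat a-a|=\tilde O(nb^{-3/2})$.

Draw an independent sample $S$ and put $\tilde a=\hat a/q$ on $S$. For fixed $y'$, the edges contribute independently to $\sum\tilde a\,\psi(\rho)$. Each contribution is $\tilde O(b^{-3})$ in absolute value, and the total variance is $\tilde O(nb^{-3})$. Bernstein's inequality bounds the deviation by $\tilde O(nb^{-3/2})$, except with probability $\exp(-n\log^2n)$.

Take a union bound over a grid of spacing $n^{-10}$ in $[0,1]^V$. Rounding $y'$ to this grid changes each $\rho_{e,\tau}$ by $O(n^{-6})$, and the sums by $o(1)$. $\square$

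We next place the vertices in a Euclidean space so that most edges are short, and slowly varying functions are almost constant on small balls. For a fixed scale $\tau$, write $V_D=\{v:\hat Z_{v,\tau}\ge D\}$, where $D\in\{\Delta,2\Delta,4\Delta,\dots\}$ and $D=O(n)$. The *class* $(\tau,D)$ consists of the pairs $cw$ of scale $\tau$ with
$$D\le\min(\hat Z_{c,\tau},\hat Z_{w,\tau})<2D .$$
These $O(\log^2n)$ classes cover $E$.

**Lemma 5.** *For a class $(\tau,D)$ with $D\ge2\Delta$, we can map $V$ into $\mathbb R^{O(\log n)}$ in time $\tilde O(nb^6)$ so that the resulting distance $d$ has the following properties.*

*(a) The sum of $d(c,w)^2$ over the edges of the class is $O(n)$.*

*(b) Let $x\in[0,1]^V$ satisfy $\sum_{e=cw}a_{e,\tau}(x_c-x_w)^2\le p^5\Delta$. After removing at most $p^7\Delta$ vertices, depending on $x$, all remaining $u,v\in V_D$ satisfy*
$$|x_u-x_v|\le\tfrac12+2\sqrt{p^5\Delta}\;d(u,v).$$

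*Proof.* Give each edge $e\in E$ the weight
$$h_e=\sum_{v\in e\cap V_D}f_{e,\tau}/\hat Z_{v,\tau}.$$
Then $h_e\le\min(2/D,\,2a_{e,\tau})$, and $h_e=\Omega(1/D)$ for edges of the class. Let $L$ be the Laplacian of these weights, let $M=L+I/b$, and let $\Sigma$ be the diagonal of $M$. All entries of $\Sigma$ are $O(b)$. For $v\in V_D$ we have $\Sigma_v\ge(Z_{v,\tau}-\Delta)/\hat Z_{v,\tau}\ge1/3$.

Every edge of positive weight meets $V_D$, so
$$\big\|I-\Sigma^{-1/2}M\Sigma^{-1/2}\big\|_F^2=2\sum_{e=cw}\frac{h_e^2}{\Sigma_c\Sigma_w}\le\frac{12}D\sum_{u\in V}\sum_{e\ni u}\frac{h_e}{\Sigma_u}\le\frac{12n}D .$$
Hence $x^\top Mx\ge\frac12x^\top\Sigma x$ on a subspace of codimension at most $48n/D$.

Draw a fresh sample, give its edges the weights $h_e/q$, and define $\tilde M$ and $\tilde\Sigma$ in the same way. Each sampled edge contributes a matrix $\preceq O(b^{-2})M$, and $I/b$ can be split into deterministic terms obeying the same bound. So $M/2\preceq\tilde M\preceq2M$, and consequently $\Sigma/2\preceq\tilde\Sigma\preceq2\Sigma$. Put
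$$\mathcal L=\tfrac12\tilde\Sigma^{-1/2}\tilde M\tilde\Sigma^{-1/2},\qquad P=I-\mathcal L,\qquad \Phi=\mathcal L^{-1/2}P^p\,\tilde\Sigma^{-1/2}.$$
Since $I/b\preceq\tilde M\preceq2\tilde\Sigma$, the eigenvalues of $\mathcal L$ lie in $[\Omega(b^{-2}),1]$. By the subspace found above, at most $48n/D$ of them are below $1/16$.

Define $d_0(u,v)=\|\Phi(\mathbf 1_u-\mathbf 1_v)\|$. Then
$$\sum_{e=cw}h_ed_0(c,w)^2=\operatorname{tr}(\Phi L\Phi^\top)\le4\operatorname{tr}P^{2p}\le4\Big(\frac{48n}D+n\big(\tfrac{15}{16}\big)^{2p}\Big)=O(n/D).$$
This proves (a) for $d_0$.

For (b), put $\xi=\tilde\Sigma^{1/2}x$ and $\bar x=\tilde\Sigma^{-1/2}P^p\xi$. We have
$$\xi^\top\mathcal L\xi\le x^\top Mx\le2p^5\Delta+n/b\le3p^5\Delta .$$
Since $(1-t^p)^2\le p(1-t)$ on $[0,1]$,
$$\sum_v\tilde\Sigma_v(x_v-\bar x_v)^2=\|(I-P^p)\xi\|^2\le3p^6\Delta .$$
As $\tilde\Sigma_v\ge1/6$ on $V_D$, at most $450p^6\Delta\le p^7\Delta$ vertices of $V_D$ have $|x_v-\bar x_v|>1/5$. Remove them. For the others, Cauchy–Schwarz gives
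$$|x_u-x_v|\le\tfrac25+\big|\langle\Phi(\mathbf 1_u-\mathbf 1_v),\mathcal L^{1/2}\xi\rangle\big|\le\tfrac25+\sqrt{3p^5\Delta}\;d_0(u,v).$$

It now suffices to compute a Euclidean distance $d$ with $d_0-n^{-5}\le d\le2d_0+n^{-5}$. By the Johnson–Lindenstrauss lemma, we obtain one by applying $\Phi^\top$ to $O(\log n)$ random sign vectors and rescaling. The Taylor series of $(I-P)^{-1/2}$ reaches any inverse polynomial accuracy after $\tilde O(b^2)$ terms. Each multiplication by $P$ costs $O(nb^4)$. Since $\|P\|\le1$ and the Taylor coefficients are at most 1, precision of $O(\log n)$ bits suffices. $\square$

**Proposition 6.** *With $\tilde O(1)$ block queries and $\tilde O(n\Delta)$ further time, we can find a set $K\subseteq E$ of $\tilde O(n\Delta)$ edges such that every $y'\in\mathcal P(K)$ with $Q(y')\le p^2\Delta$ satisfies*
$$s_e(y')-s_e(y)\ge-9s_e(y)\qquad\text{for all }e\in E.\tag{1}$$

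*Proof.* We treat each class $(\tau,D)$ separately. The *type* of $c\in A\cap V_D$ records $\lfloor y_c/\tau\rfloor$ and whether $\hat Z_{c,\tau}<2D$. It determines the *partners* of $c$, meaning the vertices $w$ for which the pair $cw$ is in the class. Each $w$ is a partner of at most four types.

Suppose a set $A'\subseteq A\cap V_D$ meets $\tilde O(n\Delta)$ edges of the class. Then we can list these edges. Types with fewer than $\Delta$ members in $A'$ need at most $4n\Delta$ adjacency tests in total. There are at most $b$ other types, and they form one block query.

If $D=\Delta$, every edge of the class has an endpoint with $Z_{v,\tau}=O(\Delta)$. Such a vertex meets $O(\Delta)$ edges of scale $\tau$. We can therefore put all edges of the class into $K$.

Now let $D\ge2\Delta$, take $d$ from Lemma 5, and put
$$\delta=\frac1{100\sqrt{p^5\Delta}},\qquad t=\lceil p^7\Delta\rceil+1 .$$
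Call an edge of the class *long* if its length exceeds $\delta$. By Lemma 5(a), there are $\tilde O(n\Delta)$ long edges.

*Choosing the edges.* Make each vertex of $A\cap V_D$ a *centre* with probability $\Theta(\log n)/\Delta$. This gives $\tilde O(b)$ centres. Whenever possible, assign $c$ to a centre of its own type within distance $2\delta$.

With high probability, every unassigned vertex has fewer than $\Delta$ vertices of its type within distance $2\delta$. So each $w$ has at most $4\Delta$ class edges of length at most $\delta$ to unassigned vertices. Thus the unassigned vertices meet $\tilde O(n\Delta)$ edges of the class, and we put these into $K$.

Let $c$ be assigned to the centre $u$. Call a class edge $cw$ *near* if $d(u,w)\le3\delta$. Near edges have length at most $5\delta$. All other class edges at assigned vertices are long. We list them by one block query, with one block per centre, and put them into $K$.

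Finally, for each vertex we put into $K$ either all its near edges or at least $t$ of them. For the side $A$, form sets $B=B^0\supseteq B^1\supseteq\cdots$, keeping each vertex with probability $1/2$ at each step. For $i=\lceil\log_2n\rceil,\dots,0$, query the near edges between $B^i$ and the active vertices of $A$. Initially all are active, and a vertex becomes inactive once an answer contains $t$ of its edges.

By Chernoff bounds, every vertex has $O(\log n)$ near neighbours at the first level queried. Its number in $B^i$ is at most three times its number in $B^{i+1}$, plus $O(\log n)$. So every answer has $O(nt)$ edges, as a block query requires. For the side $B$, subsample $A$ instead and restrict the blocks to the active vertices of $B$.

*Verifying (1).* Edges of $K$ satisfy (1) because $y'\in\mathcal P(K)$. Suppose an edge $cw\notin K$ violates it. Then $cw$ is near in its class $(\tau,D)$, and both endpoints have at least $t$ near edges in $K$. With $z=y'-y$, the violation gives $z_c-z_w>9\tau$.

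Let $x_v$ be the number $(z_v-z_w)/\tau-4$, clipped to $[0,1]$. A near edge $c'w\in K$ forces $z_{c'}<z_w+4\tau$, so $x_{c'}=0$. A near edge $cw'\in K$ forces $z_{w'}>z_c-4\tau$, so $x_{w'}=1$.

Across an edge $e$ with $s_e(y)\le p\tau$, the value of $x$ changes by at most $\min(1,2p|\rho_{e,\tau}(y')|)$. The other edges have total weight at most 1 at scale $\tau$. Thus the sum in Lemma 5(b) is at most $4p^2Q(y')+1\le p^5\Delta$.

Since $t>p^7\Delta$, we can choose $c'$ and $w'$ as above outside the removed set. They are joined by three near edges, so $d(c',w')\le15\delta$. Lemma 5(b) now gives $1\le0.5+0.3$, a contradiction. $\square$

## 5. Matching with Few Block Queries

We minimise the potential
$$F_\lambda(y)=\lambda\,\mathrm{val}(y)+\frac1p\sum_{v,\tau}\ln Z_{v,\tau}(y)$$
over $\mathcal P(E)$, for increasing values of $\lambda$. Here $Z_{v,\tau}(y)$ is the quantity of Definition 2 at the point $y$. Around a fixed interior point $y$ we use the convex model
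$$\mu_\lambda(y')=\lambda\big(\mathrm{val}(y')-\mathrm{val}(y)\big)+\sum_{e,\tau}a_{e,\tau}\,\phi(\rho_{e,\tau}(y')),$$
where $\phi(\rho)=-\rho+\rho^2/(2p)$ for $\rho\le p$, and $\phi(\rho)=-p/2$ for $\rho\ge p$.

The expression $\phi(2\rho)-2\phi(\rho)$ equals $\rho^2/p$ for $\rho\le p/2$, and by convexity it is nondecreasing for $\rho\ge0$. Hence
$$\phi(2\rho)-2\phi(\rho)\ge\min(1,\rho^2)/p.\tag{2}$$

**Lemma 7.** *Put $\theta=p^{-3}$.*

*(a) If $y'\in\mathcal P(E)$, then $F_\lambda(y')\ge F_\lambda(y)+\mu_\lambda(y')$.*

*(b) If $y'\in[0,1]^V$ satisfies (1), then $y''=y+\theta(y'-y)$ lies in $\mathcal P(E)$, and $F_\lambda(y'')\le F_\lambda(y)+\theta\mu_\lambda(y')$.*

*Proof.* Suppress the index $\tau$. For $y'\in\mathcal P(E)$,
$$\frac{Z_v(y')}{Z_v}=\frac\Delta{Z_v}+\sum_{e\ni v}\frac{f_e}{Z_v}\big(1+\rho_e(y')\big)^{-p}.\tag{3}$$
By Jensen's inequality, the second term of $F_\lambda$ changes by at least $-\sum a\ln(1+\rho)$. Here $-1<\rho\le n^4$. For $\rho\le p-1$ we have
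$$\rho-\ln(1+\rho)=\int_0^\rho\frac{u}{1+u}\,du\ge\frac{\rho^2}{2p}.$$
For larger $\rho$ we have $-\phi(\rho)\ge(p-1)/2\ge\ln(1+n^4)$. In both cases $-\ln(1+\rho)\ge\phi(\rho)$, which proves (a).

In (b), feasibility follows from $9\theta<1$. Apply $\ln u\le u-1$ to (3) at the point $y''$. It then suffices to show
$$\tfrac1p\big((1+\theta\rho)^{-p}-1\big)\le\theta\phi(\rho)\qquad\text{for }\rho\ge-9.$$
For $\rho\le p$, Taylor's theorem bounds the left side by $-\theta\rho+p\theta^2\rho^2\le\theta\phi(\rho)$. Beyond $p$, the left side decreases and the right side is constant. $\square$

**Proposition 8.** *A maximum matching of $(A,B,E)$ can be found with $\tilde O(\sqrt b)$ block queries and $n^{2+o(1)}/\sqrt b$ further time.*

*Proof.* Let $y^0$ be 0 on $A$ and 1 on $B$. Start with $y=y^0$ and $\lambda=1/n$. Call $F_\lambda(y)-\min_{\mathcal P(E)}F_\lambda$ the *gap*. Initially it is at most 1, because $y^0$ maximises all slacks. Throughout the algorithm, $y$ is interior and $\lambda\le2n^2$.

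In each round, apply Lemma 4 and Proposition 6 at $y$, and add $S$ to $K$. We use Lemma 4 for the three functions $1$, $\min(1,\rho^2)$ and $\phi(\max(\rho,-9))$. Let $\tilde\mu_\lambda$ be the model with weights $\tilde a$. Find $y^*\in\mathcal P(K)$ that minimises $\tilde\mu_\lambda$ up to an additive error $\Delta$.

*Finding $y^*$.* On $\mathcal P(K)$, all sampled edges have $\rho>-1$. Interpolate $\phi$ linearly on $[-1,p]$ with spacing $1/b$. This changes the objective by $\tilde O(n/b^2)=o(\Delta)$. The objective becomes an affine function plus $\tilde O(nb^5)$ nonnegative multiples of terms $\max(0,\beta-y'_w+y'_c)$.

All constraints are difference constraints, once the bounds 0 and 1 are expressed using an extra vertex of potential zero. Round the coefficients of the objective to inverse polynomial precision and rescale. The result is the dual of a minimum-cost flow problem with polynomially bounded integer data. It has one capacitated arc per term and one uncapacitated arc per constraint. So $y^*$ is found in time $(n\Delta)^{1+o(1)}$.

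*Case 1: $\tilde\mu_\lambda(y^*)<-2\Delta$.* Put $g(\alpha)=\tilde\mu_\lambda(y+\alpha(y^*-y))$. Starting from $\alpha=1$, halve $\alpha$ until $g(\alpha)\ge-2\Delta$. This takes $O(\log n)$ steps, since $g(0)=0$ and $g$ has a polynomial Lipschitz constant. Now $g(2\alpha)<-2\Delta$. Hence
$$g(\alpha)<-\Delta,\qquad g(2\alpha)-2g(\alpha)\le2\Delta,$$
where the first inequality uses convexity.

Let $y'=y+\alpha(y^*-y)$, a point of $\mathcal P(K)$. By (2) and Lemma 4, $Q(y')\le2p\Delta+o(\Delta)\le p^2\Delta$. So Proposition 6 gives (1). In particular all $\rho_{e,\tau}(y')\ge-9$, and Lemma 4 gives $\mu_\lambda(y')\le-\Delta/2$. By Lemma 7(b), moving to $y''=y+\theta(y'-y)$ lowers $F_\lambda$ by at least $\theta\Delta/2$.

To obtain the next interior point, take $(1-n^{-3})y''+n^{-3}y^0$ and round it down to multiples of $n^{-10}$. The mixing decreases no slack and raises $\lambda\,\mathrm{val}$ by at most 2. The rounding changes $F_\lambda$ by $o(1)$. Altogether the gap falls by at least $\theta\Delta/4$.

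*Case 2: $\tilde\mu_\lambda(y^*)\ge-2\Delta$.* Then $\tilde\mu_\lambda\ge-3\Delta$ on $\mathcal P(K)$. We will use that $\phi(\rho)\le2\min(1,|\rho|)$ for $\rho>-1$.

If $\lambda\ge n^2$, every $y'\in\mathcal P(K)$ satisfies
$$\mathrm{val}(y')\ge\mathrm{val}(y)-\frac{3\Delta+2\sum\tilde a}\lambda>\mathrm{val}(y)-1 .$$
Since $y\in\mathcal P(E)$, the maximum matching sizes of $K$ and $E$ differ by less than 1, so they are equal. We compute a maximum matching of $K$ by a flow computation and stop.

If $\lambda<n^2$, multiply $\lambda$ by $1+\eta$, where $\eta=b^{-1/2}$. We bound the new gap. By Lemma 4, $\mu_\lambda\ge-4\Delta$ on $\mathcal P(E)$. For $y'\in\mathcal P(E)$, apply (2) at the midpoint of $y$ and $y'$ to get
$$\mu_\lambda(y')\ge-8\Delta+\frac{Q(y')}{4p}.$$
By Cauchy–Schwarz, $\sum a\,\phi(\rho)\le2\sqrt{\nu Q(y')}$. Therefore
$$\begin{aligned}
\mu_{(1+\eta)\lambda}(y')&=(1+\eta)\mu_\lambda(y')-\eta\sum a\,\phi(\rho)\\
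&\ge-16\Delta+\frac{Q(y')}{4p}-2\eta\sqrt{\nu Q(y')}\\
&\ge-16\Delta-4p\eta^2\nu .
\end{aligned}$$
Since $\eta^2\nu=O(\Delta\log n)$, Lemma 7(a) shows that the new gap is $\tilde O(\Delta)$.

Thus each value of $\lambda$ lasts for $\tilde O(1)$ rounds, and there are $O(\sqrt b\log n)$ values. Each round uses $\tilde O(1)$ block queries and $n^{2+o(1)}/b$ further time. $\square$

## 6. Computational Complexity

We can now combine the listing algorithm with the matching algorithm.

**Theorem 9.** *Let $C$ be a class of $m$ concepts of total size $N$, and let witnesses be either sets or multisets of positive examples. A randomised algorithm running in time*
$$\tilde O(N)+O(m^{1.98})$$
*finds, with high probability, a teacher $T$ that maximises $|\{c:|T(c)|\le k\}|$ for every $k$ simultaneously.*

*In particular, it computes $LBTD^+(C)=JDTD^+(C)$, respectively $LBTD^{++}(C)=JDTD^{++}(C)$, and $T$ has minimum average witness size.*

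*Proof.* We first find a maximum matching $M_k$ of $G^k(C)$ for each $k\le\kappa$. For $k=0$, match any concept to the empty witness.

For $k=1$, sets and multisets coincide, and the graph has $N$ edges. Run the rounds of Proposition 3 by scanning these edges. Smallness played no role in the proof of (a) and (b). The restricted graph has $\tilde O(m)$ vertices, so [6] finds $M_1$ in time $\tilde O(N+m^{3/2})$.

*From multisets to sets.* Let $k\ge2$, and regard $[k]=\{1,\dots,k\}$ as a set of new elements. Consider a multiset of size at most $k$, with support $u=\{x_1<\dots<x_i\}$. The partial sums of its multiplicities form an $i$-subset $I$ of $[k]$. Map the multiset to $u\cup([k]\setminus I)$. This is a bijection onto the $k$-subsets of $X\cup[k]$, and it turns consistency with $c$ into containment in $c\cup[k]$. So both kinds of witnesses fall under Section 3.

*Matching the small concepts.* Apply Proposition 3 to the small concepts. Add isolated vertices to the restricted graph if necessary, so that it has $n$ vertices with $m\le n=\tilde O(m)$. Adjacency is tested by $O(k)$ searches in a sorted concept, or by scanning a short list.

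Take $b=\lceil m^{0.135}\rceil$, which lies between $n^{1/10}$ and $n^{1/7}$. A block query has $\tilde O(m^{0.135})$ blocks and $\tilde O(m^{1.865})$ answers. For concepts in $C^*$ we answer it by scanning their lists. For the others we use Proposition 2, with the groups $A_i\setminus C^*$ and the tests $w\in B_i$. By Proposition 8, a maximum matching of the small concepts takes time
$$m^{o(1)}\left(m^{0.0675}\,m^{1.91}+m^{2-0.0675}\right)=m^{1.9775+o(1)} .$$

*Matching the other concepts.* Each remaining concept has at least $2m$ witnesses, of which fewer than $m$ are in use. With high probability, $O(\log m)$ random draws find it an unused one. Matching all these concepts gives $M_k$.

*Combining the matchings.* Put $T_0=M_0$. Obtain $T_k$ by augmenting $T_{k-1}$ along all its augmenting paths among the components of $T_{k-1}\triangle M_k$. This takes time $\tilde O(m)$. The result is a maximum matching of $G^k(C)$ that still uses every witness used by $T_{k-1}$.

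The matching $T=T_\kappa$ saturates $C$ by Section 2. For each $k\le\kappa$ it uses at least $|M_k|$ witnesses of size at most $k$, and no teacher can use more. It also minimises
$$\sum_c|T(c)|=\sum_{k\ge0}|\{c:|T(c)|>k\}|,$$
since it minimises every term. The total time is $\tilde O(N)+m^{1.9775+o(1)}$. $\square$

For labelled examples, the analogue of $LBTD^+$ is the saturating matching number $SMN(C)$. Simon and Telle [17] show that it equals the MAP-teaching dimension for unordered sampling without replacement. Replacing each concept $c$ by the set $\{(x,c(x)):x\in X\}$ gives the following.

**Corollary 10.** *The number $SMN(C)$, and hence this MAP-teaching dimension, can be computed with high probability in time $\tilde O(|C||X|)+O(|C|^{1.98})$.*

We finish with evidence that an algebraic tool such as fast matrix multiplication is needed. The reduction splits a clique into smaller cliques, as in Nešetřil and Poljak [15].

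**Proposition 11.** *Fix $k\ge2$. Given a graph $H$ with $n>k$ vertices and at least one $k$-clique, we can construct in time $\tilde O(n^{k+1})$ a class $C$ with $|C|=O(n^k)$ and $|X|=2n$ such that $LBTD^+(C)\le k$ if and only if $H$ has a $2k$-clique.*

*Proof.* Let $X$ consist of the vertices of $H$ and a set $X'$ of $n$ new elements. For each $k$-clique, form the union of $X'$ with the common neighbourhood of the clique. Let $C_1$ be the family of distinct sets obtained, so $1\le|C_1|\le\binom nk$. Choose $|C_1|-1$ distinct $k$-subsets of $X'$ and call them *spare*. Let $C_0$ consist of all subsets of $X$ of size at most $k$ that are neither spare nor $k$-cliques of $H$. Put $C=C_0\cup C_1$. The union is disjoint because $n>k$.

The family $C_0$ is closed under taking subsets. So in any teacher its concepts use exactly the witnesses in $C_0$. Among witnesses of size at most $k$, only spare sets and $k$-cliques remain for $C_1$.

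Every spare set is consistent with all of $C_1$, but there is one spare set too few. Hence $LBTD^+(C)\le k$ exactly when some member of $C_1$ contains a $k$-clique. This means that one $k$-clique lies in the common neighbourhood of another, which is equivalent to $H$ having a $2k$-clique. $\square$

The combinatorial clique conjecture says that, for fixed $j\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects $j$-cliques in time $O(n^{j-\varepsilon})$ (see [1, Conjecture 2]). As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar methods.

Suppose a combinatorial algorithm computed $LBTD^+$ in time $O(m^{2-\varepsilon}|X|^a)$ for constants $a$ and $\varepsilon>0$. Proposition 11 would then detect $2k$-cliques in time $\tilde O(n^{k+1}+n^{2k-\varepsilon k+a})$, refuting the conjecture for large $k$.

The exponent 2 can be attained combinatorially. Implement Proposition 3 by enumerating all witnesses of the small concepts, and apply the $n^{2+o(1)}$-time matching algorithm of Chuzhoy and Khanna [9]. This takes time $\tilde O(N)+m^{2+o(1)}$.

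## 7. Discussion

An optimal teacher can be found polynomially faster than the truncated consistency graph can be written down in the worst case. This rests on a feature of teaching: the witnesses of a concept are built from its elements, so they form products that matrix multiplication can search in bulk. For classes with $N\ge m^{1.98}$, the running time is linear in the input up to logarithmic factors.

The algorithm has a small probability of error and very large hidden constants, and we have not optimised the exponent. Theorem 9 is unconditional. The lower bound is conditional and concerns only combinatorial algorithms. It remains open whether subquadratic time can be achieved deterministically, and how close to linear time a general algorithm can get.
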